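# BatchProbe: The Sibling Number of a Label Tree Governs Batch Mode Active Learning of Linear Hierarchies on Centered Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch mode active learning (BMAL) methods for hierarchical classification assume that a label tree can be used to save annotation effort. We determine which trees deliver such savings when the target is a recursive linear classifier without bias terms, the tree is known, and the data follow a centered log-concave distribution in $\mathbb R^d$. The answer depends on the *sibling number* $\tau$, the largest total number of siblings along a root-to-leaf path.

For a tree with $L$ leaves, our algorithm, BatchProbe, reaches error $\epsilon$ with $2^{O(\tau)}d$ labels in general, and with $2^{O(\tau)}+\tau^{O(1)}Ld$ labels for origin-symmetric distributions, both up to polylogarithmic factors. It uses $\mathrm{poly}(\tau,\log(1/\epsilon))$ batches, whatever the dimension, and needs no margin or minimum class probability. At constant confidence and without label noise, its pool size and running time are polynomial in $\tau^\tau$, $d$ and $1/\epsilon$.

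Conversely, for Gaussian data with $d\ge2\tau$ and $\epsilon\le2^{-C\tau}$, where $C$ is an absolute constant, every tree requires $\Omega(2^{\Omega(\tau)}+Ld)$ labels. A family of trees can therefore be learned with $\mathrm{poly}(L,d,\log(1/\epsilon))$ labels exactly when $\tau=O(\log L)$.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Batch Mode Active Learning, Label Hierarchies, Label Complexity

## 1. INTRODUCTION

In hierarchical classification the classes are the leaves of a tree. A recursive linear classifier starts at the root and repeatedly moves to the child with the largest linear score. Chakraborty et al. [11] proposed the BatchRank algorithm for training such classifiers from actively selected batches. Their stated goal is to choose batches after which the classifier generalizes well. Their guarantee concerns a surrogate for this goal, a quadratic program that combines uncertainty and diversity, and they explicitly leave the number of labels outside their scope. The question behind their work thus remains: how many labels and batches does a hierarchy require, and when does the hierarchy help?

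In passive learning the shape of the tree hardly matters. Flat classifiers and binary trees with $L$ classes in $\mathbb R^d$ have the same sample complexity up to logarithmic factors [13]. We show that in active learning the shape makes an exponential difference.

We assume a known tree, a target without bias terms, and a centered log-concave distribution. Let $\tau$ be the largest total number of siblings of the nodes on a root-to-leaf path. For noise-free labels, error $\epsilon$ and constant confidence, we prove the following.

- **Upper bound (Theorem 1).** BatchProbe uses $2^{O(\tau)}d\cdot\mathrm{polylog}(d/\epsilon)$ labels. For origin-symmetric distributions it uses $(2^{O(\tau)}+\tau^{O(1)}Ld)\,\mathrm{polylog}(d/\epsilon)$ labels. The number of batches is $\mathrm{poly}(\tau,\log(1/\epsilon))$. The pool size and running time are $((2\tau)^\tau d/\epsilon)^{O(1)}$.
- **Lower bound (Theorem 2).** For every tree, Gaussian data, $d\ge2\tau$ and $\epsilon\le2^{-C\tau}$, any learner needs $\Omega(2^{\Omega(\tau)}+Ld)$ labels. This holds even if it is fully sequential and may synthesize its queries.

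In the regime of the lower bound, the two results match up to polylogarithmic factors and the constant in the exponent. The upper bound extends to class-conditional label noise with a known, invertible confusion matrix. Table 1 gives the exponential term for common shapes.

| Label tree | $\tau$ | $2^{\Theta(\tau)}$ |
|---|---|---|
| Complete binary | $\log_2L$ | $L^{\Theta(1)}$ |
| Complete $b$-ary | $(b-1)\log_bL$ | $L^{\Theta(b/\log b)}$ |
| $\sqrt L$ groups of $\sqrt L$ classes | $2\sqrt L-2$ | $2^{\Theta(\sqrt L)}$ |
| Flat, or a binary chain | $L-1$ | $2^{\Theta(L)}$ |

Table 1: The sibling number of common trees.

The main obstacle is rare classes. A class may have probability close to $\epsilon$, and random sampling then needs about $1/\epsilon$ labels to see it once. We show that any such error can be exposed by sampling where several margins along one path are small at the same time. Only $2^{O(\tau)}$ patterns of small margins have to be tried, however small $\epsilon$ is. A second ingredient is an ellipsoid method that cuts with the second moments of a whole batch of mistakes. Its number of steps does not depend on the dimension.

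## 2. RELATED WORK

We first review guarantees for linear classifiers, then work on hierarchies, and finally the techniques that we borrow.

**Active Learning:** The closest result is that of Balcan and Long [4]. They learn a homogeneous halfspace under an isotropic log-concave distribution with $\tilde O(d\log(1/\epsilon))$ labels in $O(\log(1/\epsilon))$ rounds. This is our case $L=2$, where their logarithmic factors are better than ours.

Their result cannot simply be applied node by node, because the data reaching a node are not centered and may split very unevenly. Uneven splits are a known barrier [14]. Diakonikolas, Kane and Ma [16] show that a Gaussian halfspace whose smaller side has mass $p$ needs $\tilde\Omega(d/(p\log m))$ labels from a pool of size $m$. Other positive results let the bound depend on the target [3], or assume a margin together with stronger queries [9]. Goldberg and Marmolejo-Cossío [17] learn convex partitions from synthesized queries, with polynomial bounds when the dimension or the number of regions is constant. Sharma [26] studies when a pool can replace synthesized queries.

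**Active Learning in Hierarchical Classification:** The methods of [21, 12, 11] select points by uncertainty, diversity, or both, and come without label complexity bounds. Recent bounds for decision trees and partitions concern axis-aligned splits [27, 7]. We know of no earlier bound for a growing hierarchy of linear classifiers that holds for all targets and is polynomial in $L$, $d$ and $\log(1/\epsilon)$.

**Techniques:** Alternating between a search for counterexamples and a cutting step goes back to [1, 23], and our update modifies the ellipsoid method [18]. Elimination tournaments of pairwise separators appear in [25]. Pairwise separators are also central to recent work on passive multiclass learning [15]. The geometry of Lemma 2 is related to the cap coverings of Bárány and Larman [5]. We correct noise by inverting the confusion matrix [24], in the spirit of statistical active learning [2]. The counting argument in Theorem 2(b) follows [20].

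## 3. PROPOSED FRAMEWORK

### 3.1 Problem Set-up

Let $T$ be a rooted tree with $L\ge2$ leaves in which every internal node $u$ has $\deg(u)\ge2$ children. Its *sibling number* is

$$\tau=\max_{\text{leaves }y}\ \sum_{u\text{ a proper ancestor of }y}(\deg(u)-1).$$

The depth of $T$ is at most $\tau$, and $\tau\le L-1$. Since $b\le2^{b-1}$, induction on the tree also gives $L\le2^\tau$.

Each non-root node $c$ carries a vector $w_c\in\mathbb R^d$, and siblings carry distinct vectors. The target $h^*$ moves from the root to the child maximizing $w_c\cdot x$ until it reaches a leaf. Ties are broken by a fixed order, which is part of the target. This is the recursive classifier used in [11].

The pool is drawn independently from an unknown distribution $\mu$ with a log-concave density and mean zero. We call $\mu$ *symmetric* if its density is even. The error of a classifier $h$ is $\mu(h\ne h^*)$. Its expected tree loss is at most $2\tau$ times this error.

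A point with true leaf $y$ receives label $y'$ with probability $\Xi_{yy'}$, once and independently of all other points. The matrix $\Xi$ is known and invertible. Let $B\ge1$ be the largest absolute row sum of $\Xi^{-1}$. Noise-free labels have $B=1$.

**Facts on log-concave distributions:** Affine images of log-concave distributions are log-concave, and so are their restrictions to convex sets. There are absolute constants $C\ge1$ and $r\in(0,1]$ for which the following hold.

- **(F1)** A log-concave random vector $X$ satisfies $\Pr[|X|\ge s(E|X|^2)^{1/2}]\le Ce^{-s/C}$ [8].
- **(F2)** A nonzero real log-concave $\xi$ satisfies $\Pr[|\xi|\le s(E\xi^2)^{1/2}]\le Cs$ [10]. If $\xi\ge0$, then $E\xi^2\le2(E\xi)^2$ [6].
- **(F3)** Suppose that $\mu$ is centered and $\frac12I\preceq\mathrm{Cov}(\mu)\preceq2I$. Then its marginal on any $n$-dimensional subspace has density at most $C^n$ everywhere, and at least $C^{-n}$ on the ball of radius $r$ about the origin.

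Fact (F3) combines Theorem 5.14 of [22] with the boundedness of isotropic constants, proved by Klartag and Lehec [19].

We first whiten the data using $O(d^2/\delta)$ unlabeled points. By (F1) and Chebyshev's inequality, the covariance condition of (F3) then holds with probability at least $1-\delta/2$. An invertible linear map preserves all our other assumptions, so the rest of Section 3 assumes this condition.

### 3.2 Reduction to Root-to-Leaf Paths

Fix a leaf $y$. Its *path problem* has $K\le\tau+1$ classes. One class is $\{y\}$. Each of the others consists of the leaves below one sibling of a node on the path to $y$. Let $X_j$ be the set of points whose true leaf is in class $j$.

LEMMA 1. *The sets $X_j$ partition $\mathbb R^d$, and each is a convex cone up to a null set. For $i\ne j$ there are unit vectors $w_{ij}=-w_{ji}$ with $w_{ij}\cdot x\ge0$ on $X_i$. Classifiers of error at most $\epsilon/L$ for all $L$ path problems yield a classifier of error at most $\epsilon$ for $T$.*

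PROOF. Each $X_j$ is the set of points that reach one node, so it is defined by homogeneous linear inequalities. The nodes of classes $i$ and $j$ lie in the subtrees of two distinct children $c,c'$ of their lowest common ancestor. Take $w_{ij}=(w_c-w_{c'})/|w_c-w_{c'}|$.

For the last claim, output a leaf $y$ whose path classifier predicts $\{y\}$, or any leaf if there is none. This is correct wherever all $L$ path classifiers are correct. □

Each path problem is learned separately, with its own estimates $\hat w_{ij}=-\hat w_{ji}$. It predicts by a tournament. Class 1 starts as champion. For $j=2,\dots,K$, class $j$ replaces the current champion $i$ if $\hat w_{ij}\cdot x<0$.

There are at most $2^\tau$ sequences of outcomes. For each sequence, making its inequalities weak gives a closed cone $Z$ defined by at most $\tau$ inequalities. Write $i(Z)$ for the winner. Every other class $j$ loses to a class $j'$ determined by the sequence. By Lemma 1,

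$$\hat w_{jj'}\cdot x\le0\le w_{jj'}\cdot x\qquad\text{on }Z\cap X_j. \tag{1}$$

### 3.3 The Batch Selection Criterion

Let $Z=\{x:a_i\cdot x\ge0,\ i=1,\dots,t\}$, where $t\ge1$ and some $a_i$ may be zero. Fix $\alpha\in(0,1/2]$. We construct a family of regions, one of which magnifies any given cap of $Z$ with mass at least $\alpha$.

Choose a subspace $V$ of dimension $k=\min(t,d)$ containing the $a_i$, and let $\pi$ be the orthogonal projection onto it. In an orthonormal basis of $V$, let $Q_V=[-h,h]^k$. The parameters are

$$h=\frac r{3t^2},\qquad \zeta=\alpha^2(2t)^{-C_1t},\qquad \gamma=\frac{\zeta^{1/t}}{4t^2},$$

where $C_1$ is a sufficiently large absolute constant.

A *pattern* is a vector $(j_1,\dots,j_t)$ of nonnegative integers with sum at most $2t$. Given a pattern, put $R_0=Z\cap Q_V$ and

$$m_i=\max_{x\in R_{i-1}}a_i\cdot x,\qquad R_i=\{x\in R_{i-1}:a_i\cdot x\le\gamma^{j_i}m_i\}. \tag{2}$$

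Divide $Q_V$ into $8^k$ congruent subcubes. The family $\mathcal S(Z)$ consists of the sets $\pi^{-1}(R_t\cap G)$, over all patterns and all subcubes $G$. These are convex subsets of $Z$, and there are at most $\binom{3t}t8^k\le64^t$ of them.

A pattern specifies how uncertain each comparison on the path should be. Trying all patterns makes the batch diverse.

LEMMA 2. *There are $\beta=(\alpha/(2t)^t)^{O(1)}$ and $\rho=2^{-O(t)}$ with the following property. Whenever $\mu(Z\cap\{w\cdot x>0\})\ge\alpha$, some $S\in\mathcal S(Z)$ satisfies*

$$\mu(S)\ge\beta,\qquad \mu(S\cap\{w\cdot x>0\})\ge\rho\,\mu(S).$$

*If $\mu$ is symmetric, $\rho$ can be taken to be an absolute constant.*

PROOF. Work in $E=V+\mathrm{span}(w)$, of dimension $n\le t+1$. If $w\in V$, let $Q=Q_V$. Otherwise let $z$ be the coordinate in the direction of $w-\pi w$, and let $Q=Q_V\times[-h,h]$. Write $\Gamma$ for the cone $Z\cap\{w\cdot x>0\}$ in $E$.

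*Step 1: the cap has large volume near the origin.* By (F1), for some $s=O(\log(1/\alpha))$, the part of $\Gamma$ within distance $s\sqrt n$ of the origin has mass at least $\alpha/2$. By (F3) its volume is at least $\alpha C^{-n}/2$. Since $\Gamma$ is a cone and $Q$ contains the ball of radius $h$,

$$\mathrm{vol}_n(\Gamma\cap Q)\ge\frac{\alpha}{2C^n}\left(\frac h{s\sqrt n}\right)^n\ge\zeta .$$

The last step uses $\log^n(1/\alpha)\le n!/\alpha$ and fixes $C_1$.

*Step 2: a dual certificate.* Let $e$ maximize $w\cdot x$ over $Z\cap Q$, and scale $w$ so that $w\cdot e=1$. Linear programming duality gives $\lambda_i\ge0$ such that $\lambda_i\,a_i\cdot e=0$ for all $i$, and such that $e$ maximizes $v\cdot x$ over $Q$, where

$$v=w+\sum_i\lambda_ia_i .$$

Hence $v\cdot e=1$, and $|v\cdot x|\le1$ on $Q$. On $\Gamma\cap Q$ we have $\sum_i\lambda_i\,a_i\cdot x<v\cdot x\le1$. Therefore the set

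$$D=\{x\in R_0:\lambda_i\,a_i\cdot x\le1/(4t)\text{ for all }i\}$$

contains $\pi(\Gamma\cap Q)/(4t)$. As $2h\le1$, this gives $\mathrm{vol}_k(D)\ge\zeta(4t)^{-t}=t^t\gamma^t$.

*Step 3: choice of the pattern.* Run (2), taking each $j_i$ to be the least nonnegative integer with $\gamma^{j_i}\lambda_im_i\le1/(4t)$. Then $R_t\subseteq D$.

If $j_i=0$, then $R_i=R_{i-1}$. If $j_i\ge1$, then $\gamma^{j_i}\lambda_im_i>\gamma/(4t)$. In that case the new constraint holds on $\gamma D$. It also holds at $\pi e$, because $\lambda_i>0$ forces $a_i\cdot e=0$. Consequently

$$\gamma D\subseteq R_t\subseteq D,\qquad \pi e\in R_t,\qquad \mathrm{vol}_k(R_t)\ge t^t\gamma^{2t}. \tag{3}$$

We must check that $\sum_ij_i\le2t$. Suppose that $j_i\ge1$, put $b=\gamma^{j_i}$, and let $x^*$ attain $m_i$. The set $bx^*+(1-b)R_{i-1}$ lies in $R_{i-1}\cap\{a_i\cdot x\ge bm_i\}$. Thus

$$\mathrm{vol}_k(R_i)\le(1-(1-b)^k)\,\mathrm{vol}_k(R_{i-1})\le t\gamma^{j_i}\,\mathrm{vol}_k(R_{i-1}).$$

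The final bound also holds when $j_i=0$. Since $\mathrm{vol}_k(R_0)\le1$, we obtain $\mathrm{vol}_k(R_t)\le t^t\gamma^{\sum_ij_i}$. Comparison with (3) proves $\sum_ij_i\le2t$.

*Step 4: choice of the subcube.* The set $R'=\pi e+(R_t-\pi e)/8$ lies in $R_t$ and in $\pi e+Q_V/4$. Some subcube $G$ contains at least an $8^{-k}$ fraction of its volume. This $G$ lies in $\pi e+Q_V/2$. Let $S=\pi^{-1}(R_t\cap G)$. By (3) and (F3),

$$\mu(S)\ge(64C)^{-t}\gamma^{2t}=:\beta .$$

Take $x\in S$. If $w\notin V$, suppose also that its coordinate $z$ is at least $h$. The $z$-component of $v$ equals that of $w$, so it is positive, and the $z$-coordinate of $e$ is at most $h$. In both cases, therefore, $v\cdot x\ge v\cdot e-1/2=1/2$. Since $\pi x\in D$, it follows that $w\cdot x\ge1/2-1/4>0$.

This proves the lemma when $w\in V$. Otherwise it remains to bound $\Pr[z\ge h\mid\pi x=p]$ from below for $p\in Q_V$.

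*Step 5: the remaining coordinate.* Let $f(p,z)$ be the marginal density on $E$, and let $\varphi(p)=\int f(p,z)\,dz$. Put $\kappa=1/(2t)$. For $s\ge0$,

$$(p,\ h+(1-\kappa)s)=(1-\kappa)(0,s)+\kappa\,(p/\kappa,\ h/\kappa),$$

and the last point has norm at most $2th\sqrt{t+1}\le r$. Log-concavity, (F3) and $n\kappa\le1$ give

$$f(p,h+(1-\kappa)s)\ge f(0,s)^{1-\kappa}C^{-n\kappa}\ge C^{-2}f(0,s).$$

Integrating over $s$,

$$\Pr[z\ge h\mid\pi x=p]\ge\frac1{2C^2\varphi(p)}\int_0^\infty f(0,s)\,ds .$$

In general, the integral is at least $rC^{-n}$ and $\varphi(p)\le C^k$. So $\rho=r/(2C^{2t+3})$ works. If $\mu$ is symmetric, the integral equals $\varphi(0)/2$. The even log-concave function $\varphi$ is largest at $0$, so $\rho=1/(4C^2)$ works. □

### 3.4 A Dimension-Free Cutting Method

The standard analysis of the ellipsoid method gives a number of steps that grows with $d$, and each step would cost us a batch. We use stronger cuts.

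Fix an integer $\ell\ge1$, a constant $\sigma\in(0,1]$, and an unknown unit vector $w$. Given an estimate $\hat w$, put $u=w-\hat w$. A vector $g$ and a symmetric matrix $M$ form an *admissible cut* if:

1. $u\cdot g\ge e^{-\ell}$ and $u^TMu\le6(u\cdot g)^2$;
2. $gg^T\preceq M\preceq\ell^2I$;
3. $M\succeq\sigma^2P$ for some orthogonal projection $P$ of rank at least $d-\ell$.

Start with $\hat w=0$ and $A=I$, and let $\theta=\sigma^2/(288\ell^2)$. On receiving a cut, compute $\Delta=(g^TA^{-1}g)^{1/2}$ and $H=A+\theta M/\Delta^2$, and update

$$\hat w\leftarrow\hat w+\frac{3\theta}\Delta H^{-1}g,\qquad A\leftarrow\frac H{1+9\theta^2}. \tag{4}$$

LEMMA 3. *For fixed $\sigma$, every sequence of admissible cuts processed by (4) has length $O(\ell^5)$, independently of $d$.*

PROOF. We first show that $u^TAu\le1$ is preserved. It implies $e^{-\ell}\le u\cdot g\le\Delta$, and so $u^TMu\le6\Delta\,u\cdot g$. With $b=3\theta g/\Delta$, this yields $u^THu-2b\cdot u\le1$. Completing the square and using $H\succeq A$,

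$$(u-H^{-1}b)^TH(u-H^{-1}b)\le1+b^TH^{-1}b\le1+9\theta^2 .$$

This is the invariant after the update.

Let $m=\min(d,2\ell)$. Let $\Psi(A)$ be the sum of the logarithms of the $m$ smallest eigenvalues of $A$, and let $\lambda$ be the largest of these eigenvalues.

Consider any matrix $Y$ with $0\preceq Y\preceq H-A$, and put $G=A+Y$. Let a subscript $U$ denote compression to the span $U$ of $m$ lowest eigenvectors of $G$. Then $\Psi(H)\ge\Psi(G)=\log\det G_U$. By eigenvalue interlacing, $\Psi(A)\le\log\det(G_U-Y_U)$. Since $-\log(1-x)\ge x$,

$$\Psi(H)-\Psi(A)\ge\mathrm{tr}(G_U^{-1}Y_U). \tag{5}$$

*Case 1: $m=d$ or $\Delta^2>4\ell^2/\lambda$.* Take $Y=\theta gg^T/\Delta^2$. Then $g^TG^{-1}g=\Delta^2/(1+\theta)\ge\Delta^2/2$. Eigenvectors of $G$ outside $U$, if there are any, have eigenvalues at least $\lambda$. They contribute at most $|g|^2/\lambda\le\ell^2/\lambda<\Delta^2/4$ to this quadratic form. So the right side of (5) is at least $\theta/4$.

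*Case 2: $m=2\ell<d$ and $\Delta^2\le4\ell^2/\lambda$.* Take $Y=\theta\sigma^2\lambda P/(4\ell^2)$. Then $G_U\preceq2\lambda I$, and $\mathrm{tr}\,P_U\ge m-\ell=\ell$. So the right side of (5) is at least $\theta\sigma^2/(8\ell)$.

In both cases the gain is at least $\theta\sigma^2/(8\ell)$. Division by $1+9\theta^2$ lowers $\Psi$ by at most $18\ell\theta^2=\theta\sigma^2/(16\ell)$. Every update therefore raises $\Psi$ by $\Omega(\ell^{-3})$.

Initially $\Psi=0$. After $N$ updates, condition 2 and $\Delta\ge e^{-\ell}$ give $\|A\|\le1+N\ell^2e^{2\ell}$. Hence $\Omega(N\ell^{-3})\le2\ell\log(1+N\ell^2e^{2\ell})$, which implies $N=O(\ell^5)$. □

### 3.5 Cuts from a Batch of Mistakes

For a class $j$ of a path problem, let $\omega_j=\Xi^{-1}\mathbf 1_j$, where $\mathbf 1_j$ is the indicator vector of its leaves. If $x$ receives label $y'$, then $|\omega_j(y')|\le B$ and $E[\omega_j(y')\mid x]=\mathbf 1[x\in X_j]$.

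Write $\bar x=(1,x)$. Given $q$ labeled points drawn independently from $\mu$ restricted to a convex set $S$, define $\hat p$, $\hat g$ and $\hat M$ by

$$\hat N=\frac1q\sum_{s=1}^q\omega_j(y_s')\,\bar x_s\bar x_s^T=\hat p\begin{pmatrix}1&\hat g^T\\ \hat g&\hat M\end{pmatrix}. \tag{6}$$

LEMMA 4. *There are absolute constants $C_2$ and $\sigma$ for which the following holds. Let $F=S\cap X_j$ satisfy $\mu(F)\ge\nu>0$ and $\mu(F)\ge p_0\,\mu(S)$, where $p_0>0$. Suppose that $\hat w\cdot x\le0\le w\cdot x$ on $F$, with $|w|=1$. For $\delta'\in(0,1/2]$, put*

$$\ell=\lceil C_2\log(2/\nu)\rceil,\qquad \Lambda=C_2\log\frac{dB}{p_0\delta'},\qquad q=\lceil C_2B^2d\Lambda^3/p_0^6\rceil .$$

*Then $(\hat g,\hat M)$ is an admissible cut with probability at least $1-\delta'$.*

PROOF. Let $p=\mu(F)/\mu(S)$, $g=E[x\mid F]$ and $M=E[xx^T\mid F]$. The matrix $N=E\hat N$ has the form (6) with $p,g,M$ in place of their estimates. Let $\Sigma=E[\bar x\bar x^T\mid S]$.

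Take an affine function $\xi$ of $x$ with $E[\xi^2\mid S]=1$. By (F2), $\Pr[|\xi|\le p/(2C)\mid S]\le p/2$. Hence $E[\xi^2\mathbf 1_F\mid S]\ge p^3/(8C^2)$, which means that $N\succeq p^3\Sigma/(8C^2)$.

Appendix A shows that, with probability at least $1-\delta'$, we have $-\eta\Sigma\preceq\hat N-N\preceq\eta\Sigma$ for $\eta=p_0^3/(80C^2)$. On this event,

$$0.9N\preceq\hat N\preceq1.1N. \tag{7}$$

In particular $\hat p/p\in[0.9,1.1]$ and $\frac9{11}M\preceq\hat M\preceq\frac{11}9M$. We now check the three conditions.

*Condition 1.* On $F$ we have $u\cdot x\ge w\cdot x\ge0$. The restriction of $\mu$ to $F$ is log-concave, so (F2) gives $u^TMu\le2(u\cdot g)^2$. Applying (7) to the vectors $(1,0)$ and $(0,u)$,

$$|\hat p\,u\cdot\hat g-p\,u\cdot g|\le0.1\,p\,(u^TMu)^{1/2}\le0.1\sqrt2\,p\,u\cdot g .$$

Thus $u\cdot\hat g\ge\frac34u\cdot g$, and $u^T\hat Mu\le\frac{22}9\cdot\frac{16}9(u\cdot\hat g)^2\le6(u\cdot\hat g)^2$.

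By (F3), the slab $|w\cdot x|\le\nu/(4C)$ has mass at most $\nu/2$. So $u\cdot g\ge\nu/(8C)$, and $u\cdot\hat g\ge e^{-\ell}$.

*Condition 2.* Since $\hat N\succeq0$, we have $\hat g\hat g^T\preceq\hat M$. For a unit vector $b$, (F1) gives $\Pr[|b\cdot x|\ge s\mid F]\le\min(1,Ce^{-s/(2C)}/\nu)$. Integration yields $\|M\|=O(\log^2(2/\nu))$, so $\hat M\preceq\ell^2I$.

*Condition 3.* Suppose that $M$ has $k\ge1$ eigenvalues below $2\sigma^2$. By Markov's inequality, at least half of $F$ projects into the ball of radius $2\sigma\sqrt k$ in the span of their eigenvectors. By (F3), that event has mass at most $(2\sigma C\sqrt{2\pi e})^k$. We fix $\sigma$ so that this equals $e^{-k}$. Then $k\le\log(2/\nu)\le\ell$. If $P$ projects onto the remaining eigenvectors, then $\hat M\succeq M/2\succeq\sigma^2P$. □

### 3.6 The Algorithm and Its Label Bound

Apply Lemma 2 with $t=\tau$, padding with zero vectors if necessary, and with $\alpha=\epsilon/(\tau2^\tau L)$. Set

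$$p_0=\frac\rho{3\tau},\qquad \nu=\frac{\beta p_0}6 .$$

Take $\ell$ from Lemma 4, so that $\ell=O(\tau\log(2\tau)+\log(1/\epsilon))$. Let $R=O(\tau^2\ell^5)$ exceed $\tau^2$ times the bound of Lemma 3. Put $\delta'=\delta/(6RL\tau128^\tau)$, and take $\Lambda$ and $q$ from Lemma 4. Finally, let

$$q_0=\lceil2B^2\log(2/\delta')/p_0^2\rceil\le q,\qquad n_0=\lceil2q/\beta\rceil .$$

---

**Algorithm 1** BatchProbe

**Require:** Tree $T$, confusion matrix $\Xi$, pool, $\epsilon$, $\delta$, and whether $\mu$ is known to be symmetric

1. Whiten the data. For every leaf and every pair of classes in its path problem, set $\hat w=0$ and $A=I$. Mark all leaves active.
2. **Repeat** steps 3–7 at most $R$ times, while some leaf is active.
3. Take $n_0$ fresh pool points. For every active leaf, form the cones $Z$ of its tournament and the regions $S\in\mathcal S(Z)$. Discard regions containing fewer than $q$ of the fresh points.
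4. **First batch.** Query the first $q_0$ points in each remaining region. For each $j\ne i(Z)$, let $\tilde p(S,j)$ be the average of $\omega_j$ over their labels.
5. For each active leaf, choose one triple $(Z,S,j)$ with $\tilde p(S,j)\ge2p_0$. If there is none, mark the leaf inactive.
6. **Second batch.** Query the first $q$ points in each chosen region.
7. For each chosen triple, compute (6) and apply (4) to $\hat w_{jj'}$ and its matrix, where $j'$ is the class that eliminates $j$ on $Z$.
8. Combine the $L$ tournaments as in Lemma 1.

---

THEOREM 1. *Let $T$ be any label tree, let $h^*$ be a recursive linear classifier on $T$ without bias terms, and let $\mu$ be centered and log-concave. Suppose that the labels follow the noise model of Section 3.1, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, BatchProbe returns a classifier of error at most $\epsilon$. It uses*

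- *$O\big(\tau^2(\tau\log(2\tau)+\log(1/\epsilon))^5\big)$ batches;*
- *$2^{O(\tau)}B^2d\,\log^8\frac{dB}{\epsilon\delta}$ labels in general;*
- *$\big(2^{O(\tau)}+\tau^{O(1)}Ld\big)B^2\log^8\frac{dB}{\epsilon\delta}$ labels if $\mu$ is known to be symmetric;*
- *$\big((2\tau)^\tau dB/(\epsilon\delta)\big)^{O(1)}$ pool points and operations on real numbers.*

PROOF. *Good events.* Condition on the history before a round. The regions are then fixed, and the new points are independent of them. For the analysis, extend these points to an infinite labeled sequence. The first $q$ points in a region $S$ of positive mass are then independent draws from $\mu$ restricted to $S$.

For each triple $(Z,S,j)$, write $p=\mu(S\cap X_j)/\mu(S)$. Each of the following fails with probability at most $\delta'$.

- **(a)** $S$ is kept if $\mu(S)\ge\beta$, and is discarded if $\mu(S)\le\beta/6$. This follows from Chernoff's bound.
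- **(b)** $|\tilde p(S,j)-p|\le p_0$. This follows from Hoeffding's inequality.
- **(c)** If $\mu(S)\ge\beta/6$ and $p\ge p_0$, the first $q$ points give an admissible cut for $\hat w_{jj'}$. This follows from (1) and Lemma 4.

Regions of mass zero are almost surely discarded. There are at most $RL\tau128^\tau$ triples over the whole run. Including whitening, all good events therefore hold with probability at least $1-\delta$. Assume that they do.

*Termination.* By (a) and (b), every chosen triple has $\mu(S)>\beta/6$ and $p\ge p_0$. By (c), every cut is admissible. A path problem has at most $\tau^2$ pairs, and one of them is updated in every round in which its leaf stays active. By Lemma 3, all leaves become inactive within $R$ rounds.

*Accuracy.* Suppose that the current tournament of an active leaf has error above $\epsilon/L$. Then $\mu(Z\cap X_j)\ge\alpha$ for some cone $Z$ and some $j\ne i$, where $i=i(Z)$. By Lemma 1,

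$$\mu(Z\cap\{w_{ji}\cdot x>0\})\ge\alpha,$$

and no point of this cap belongs to $X_i$. Lemma 2 provides a region $S$ with $\mu(S)\ge\beta$ in which the classes other than $i$ have total share at least $\rho$. One of them has share at least $\rho/\tau=3p_0$. By (a) and (b), the leaf stays active.

Thus each leaf has error at most $\epsilon/L$ when it becomes inactive. Lemma 1 gives total error at most $\epsilon$.

*Resources.* There are at most $2R$ batches and at most $RL(128^\tau q_0+q)$ labels. We have $\Lambda=O(\tau+\log\frac{dB}{\epsilon\delta})$ and $L\le2^\tau$. Also, $1/p_0=2^{O(\tau)}$ in general, and $1/p_0=O(\tau)$ in the symmetric case. Substitution gives both label bounds.

The pool has $Rn_0+O(d^2/\delta)$ points. Each program in (2) has at most $\tau$ variables and $O(\tau)$ constraints, so it can be solved by vertex enumeration in $2^{O(\tau)}$ operations. The remaining work is matrix arithmetic and testing pool points for membership in regions. □

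## 4. LOWER BOUNDS

We now show that both terms of the symmetric bound are needed for every tree. In this section labels are noise-free, and the learner may query arbitrary points one at a time.

THEOREM 2. *There are absolute constants $c,C_3>0$ for which the following holds. Let $T$ be any label tree, let $d\ge2\tau$, and let $\mu$ be the standard Gaussian. Suppose that a learner makes at most $q$ queries and, for every target on $T$, achieves error at most $\epsilon$ with probability at least $1/2$. Then*

*(a) $q\ge c\min\{2^{c\tau},\epsilon^{-c}\}-1$;*

*(b) if $\epsilon\le2^{-C_3\tau}$, then $q\ge c\,Ld\,\log(1/\epsilon)/\log L$.*

PROOF. (a) The siblings along one path will describe a cube, and one further class will hide at one of its corners.

Let $t$ be the largest integer with $2t\le\tau-1$ and $50^{t+1}<1/\epsilon$. We may assume that $t\ge4$, since otherwise the claim is trivial for small $c$. Use coordinates $x_0,\dots,x_t$. The Gilbert–Varshamov argument gives a set $\mathcal C\subseteq\{\pm1\}^t$ of size at least $e^{t/8}$ whose members differ pairwise in at least $t/4$ positions.

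Choose a leaf $y$ attaining $\tau$, and a sibling $b$ of $y$. For $s\in\mathcal C$, define a target $h_s$ by the following scores.

- Every node on the path to $y$ has score $0$.
- Among the siblings of these nodes other than $b$, some $2t$ have the scores $\pm x_i-x_0$, for $1\le i\le t$. The rest have scores $\kappa(x_1-x_0)$, with distinct $\kappa\in(0,1)$.
- Node $b$ has score $\frac1t\sum_{i=1}^ts_ix_i-\frac34x_0$, and it loses all ties.
- All remaining vectors and tie rules are fixed independently of $s$.

Let $W_s$ be the set of points that $h_s$ sends to $b$. Outside $W_s$, the target agrees with the classifier $h_0$ obtained by deleting the subtree of $b$.

The sets $W_s$ are disjoint. To see this, suppose that $x\in W_s\cap W_{s'}$ with $s\ne s'$, and let

$$v=\max\{0,\ \max_{1\le i\le t}|x_i|-x_0\}.$$

Since $x$ reaches the parent of $b$, all siblings at earlier levels have nonpositive scores. Since $b$ then wins, its score exceeds $v$ under both targets. However, $s$ and $s'$ agree in at most $3t/4$ positions, and $|x_i|\le x_0+v$. The average of the two scores is therefore at most $\frac34(x_0+v)-\frac34x_0\le v$, a contradiction.

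Each $W_s$ contains the box given by $x_0\in[1,1.1]$ and $s_ix_i\in[0.9,1)$ for all $i\ge1$. Its mass is at least $50^{-(t+1)}>\epsilon$. Distinct targets thus disagree on mass greater than $2\epsilon$.

Fix the learner's randomness and pool, and answer its queries by $h_0$. The queries meet at most $q$ of the sets $W_s$. For all other $s$, the run against $h_s$ is identical to this one, and its output is accurate for at most one target. The learner therefore succeeds for at most $q+1$ members of $\mathcal C$. Averaging gives $q+1\ge e^{t/8}/2$, which proves (a).

(b) Let an internal node $u$ have children $c_0,\dots,c_{\deg(u)-1}$. Let $o(u)$ be the sum of $\deg-1$ over its proper ancestors. Set

$$w_{c_0}=0,\qquad w_{c_i}=e_{o(u)+i}+z_{c_i}\quad(i\ge1),$$

where $e_1,\dots,e_\tau$ are the first coordinate vectors. Call the nodes $c_i$ with $i\ge1$ *free*. There are $L-1$ of them.

Each $z_c$ is chosen from a fixed maximal $s$-separated subset of the ball of radius $1/(4\sqrt\tau)$ in the last $d-\tau$ coordinates, where $s=7^{\tau+1}\epsilon$. For large $C_3$, this subset has at least $(4\sqrt\tau s)^{-(d-\tau)}\ge\epsilon^{-d/4}$ members. We obtain at least $\epsilon^{-(L-1)d/4}$ targets.

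Take two targets $z,z'$ that differ at a free node $c$. Call a free node *relevant* if it is a child of a proper ancestor of $c$. There are at most $\tau$ relevant nodes, and they use distinct coordinate vectors.

By Chebyshev's inequality, with probability at least $7/8$ we have $|z_a\cdot x|\le1$ and $|z_a'\cdot x|\le1$ for all relevant $a$. With probability at least $0.61$, we have $|(z_c-z_c')\cdot x|\ge s/2$. Both events hold with probability at least $0.48$, and they depend only on the last $d-\tau$ coordinates. Condition on those coordinates, and require the following.

- The coordinate of each relevant $a\ne c$ exceeds $1$ if $a$ is an ancestor of $c$, and is below $-1$ otherwise. Each such event has probability at least $1/7$.
- The coordinate of $c$ lies strictly between $-z_c\cdot x$ and $-z_c'\cdot x$. This has probability at least $s/9$.

Both targets then reach the parent of $c$. One chooses $c$, and the other chooses the child with score zero. They disagree on mass at least $0.48\cdot7^{-(\tau-1)}s/9>2\epsilon$.

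With its randomness and pool fixed, the learner has at most $L^q$ possible outputs, each accurate for at most one target. Hence $L^q\ge\frac12\epsilon^{-(L-1)d/4}$, which proves (b). □

COROLLARY 1. *Consider noise-free labels, targets without bias terms, and success probability $1/2$.*

*(i) For standard Gaussian data, $d\ge2\tau$ and $\epsilon\le2^{-C_3\tau}$, the optimal number of labels for any tree lies between $\Omega(2^{\Omega(\tau)}+Ld)$ and $(2^{O(\tau)}+Ld)\log^{O(1)}(d/\epsilon)$.*

*(ii) A family of trees can be learned with $\mathrm{poly}(L,d,\log(1/\epsilon))$ labels under all centered log-concave distributions if and only if $\tau=O(\log L)$ on the family. In that case $\mathrm{poly}(\log L,\log(1/\epsilon))$ batches suffice.*

PROOF. In (i) we have $\log L\le\tau=O(\log(1/\epsilon))$, so the claim follows from Theorems 1 and 2. Sufficiency in (ii) is Theorem 1. For necessity, take $d=2\tau$ and $\epsilon=2^{-C_3\tau}$. Since $\tau<L$, a polynomial label bound and Theorem 2(a) give $2^{\Omega(\tau)}\le\mathrm{poly}(L)$. □

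## 5. CONCLUSION AND FUTURE WORK

For recursive linear classifiers without bias terms on centered log-concave data, the sibling number determines whether a family of hierarchies can be learned with polynomially many labels in $L$, $d$ and $\log(1/\epsilon)$. Balanced trees of bounded degree can be, and they need only polylogarithmically many batches. Flat label sets and long chains need exponentially many labels in $L$ at high accuracy, in the worst case.

The results are theoretical, and we report no experiments. They concern a new algorithm and give no guarantee for BatchRank itself. BatchProbe outputs a combination of tournaments, which need not be a recursive classifier. For balanced binary trees its pool size and running time contain a factor $L^{O(\log\log L)}$, and we do not know whether this can be made polynomial. The constant in the exponent of $2^{\Theta(\tau)}$, instance-dependent noise, and multi-label hierarchies also remain open.

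## APPENDIX

### A. THE CONCENTRATION STEP IN LEMMA 4

We use the matrix Bernstein inequality [28]. Let $Y_s$ be independent, centered, symmetric $m\times m$ matrices with $\|Y_s\|\le a$ and $\|\sum_sEY_s^2\|\le v$. Then, for $x>0$,

$$\Pr\Big[\Big\|\sum_sY_s\Big\|\ge x\Big]\le2m\exp\left(-\frac{x^2}{2v+2ax/3}\right).$$

The matrix $\Sigma$ is positive definite because $S$ has positive mass. Under $\mu$ restricted to $S$, the vector $z=\Sigma^{-1/2}\bar x$ is log-concave and satisfies $Ezz^T=I$. Define

$$Y=\omega_j(y')\,zz^T\,\mathbf 1\big[|z|\le\Lambda\sqrt{d+1}\big].$$

Then $\|Y\|\le B\Lambda^2(d+1)$ and $EY^2\preceq B^2\Lambda^2(d+1)I$. Apply Bernstein's inequality to $q$ independent copies of $Y-EY$. Their average has norm at most $\eta/2$, except with probability

$$2(d+1)\exp\big(-\Omega(q\eta^2/(B^2\Lambda^2d))\big)\le\delta'/2 .$$

By (F1), truncation changes the expectation by $O(Bd\Lambda^2e^{-\Lambda/C})$ in norm. It affects one of the $q$ samples with probability at most $Cqe^{-\Lambda/C}$. Recall that $\eta=p_0^3/(80C^2)$, and that $q$ is polynomial in $d$, $B$, $1/p_0$ and $\Lambda$. For large $C_2$, these two quantities are therefore at most $\eta/2$ and $\delta'/2$, respectively.

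It follows that $\|\Sigma^{-1/2}(\hat N-N)\Sigma^{-1/2}\|\le\eta$ with probability at least $1-\delta'$, as required. □
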